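\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Optimality Deviation in Nonlinear Optimal Control:\\ A Short Proof by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that is optimal for a surrogate model may incur an extra cost on the actual system. For running costs with a quadratic lower bound, model errors of at most linear growth, and a classical nominal value function, Lin, Duan, Li, Bai, and Sun bounded this cost through the gradient energy of the value function along a worst-case trajectory. We obtain their bound, with the same constants, by completing one square along a single trajectory. No Hamilton--Jacobi--Isaacs equation or stability theorem is needed. The same computation bounds a decrease in cost through the energy along the actual or a best-case trajectory. This change of trajectory cannot be omitted: a smooth, robustly stable planar example shows that the lower half of their two-sided statement is false when read with the worst-case trajectory. Their controller deviation bound, for control-affine models with a quadratic input cost and unconstrained or convexly constrained inputs, follows in a few more lines.
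\end{abstract}

\noindent\textbf{Key words.} Nonlinear optimal control, model mismatch, optimality deviation, completion of squares.

\smallskip
\noindent\textbf{MSC codes.} 49L20, 93C10, 93D09

\section{Introduction}
An optimal feedback is computed from a model and then applied to a plant that differs from the model. The cost actually paid therefore differs from the predicted optimal value. Lin, Duan, Li, Bai, and Sun \cite[Theorem~4.1]{Lin} gave an explicit bound for this difference in continuous-time nonlinear problems. It is the main theorem of their paper and underlies their estimates for the optimal controller and for the Riccati equation. We ask \textbf{how much of this bound follows from the nominal Hamilton--Jacobi--Bellman (HJB) equation alone}.

Differentiating a value function along perturbed trajectories is an old method. It appears in work on performance deterioration \cite{Rissanen}, guaranteed-cost control \cite{ChangPeng}, and the robustness margins of optimal regulators \cite{TA}. More recently, Moldenhauer et al.\ \cite{Moldenhauer} used relaxed dynamic programming to bound suboptimality under proportional mismatch in discrete time. Hamzi and Vaidya \cite{HV} integrated an HJB residual along the closed loop, and their Remark~3.17 warns against exchanging one trajectory for another in such an integral. Completion of squares is likewise standard in linear-quadratic and $H_\infty$ theory \cite{Willems,vdS}.

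The proof in \cite{Lin}, like that of the earlier Koopman-based result \cite{Koopman}, passes through an auxiliary optimization over the model error. It takes a differentiable solution of a Hamilton--Jacobi--Isaacs (HJI) equation, computes the maximizing error, and compares two value functions along the resulting trajectory. A robust stability theorem, which needs a gradient estimate and a smallness condition, removes the terms at infinity. The Cauchy--Schwarz inequality then gives an implicit estimate that is solved for the cost. A second auxiliary equation treats the opposite sign.

We keep the Cauchy--Schwarz inequality and the pointwise comparison of the error with the running cost from that proof, and dispense with the other steps. Under the assumptions of Section~\ref{sec:problem} (a quadratically coercive cost, a linear error bound, and a $\mathcal{C}^1$ nominal value function), the contributions are the following.
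\begin{itemize}
\item \textbf{Performance deviation.} One identity bounds the deviation in both directions on every closed-loop trajectory. On a worst-case trajectory it gives exactly the extra-cost bound of \cite[Theorem~4.1]{Lin}. On a best-case trajectory it gives the lower bound to which the symmetry argument of \cite{Lin} leads.
\item \textbf{Controller deviation.} For control-affine models with a quadratic input cost and unconstrained or convexly constrained inputs, we prove the bound of \cite[Theorem~4.4]{Lin} without differentiating the actual value function or the model error.
\item \textbf{Limits of the statement.} The extra-cost bound is attained in a scalar example. On the other hand, \cite[Theorem~4.1]{Lin} is printed with an absolute value and names only the worst-case trajectory. We show that its lower half is false in that literal form, even under the stability criterion of \cite{Lin}. This is the only assertion of that theorem that we alter.
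\end{itemize}

\textit{Outline.} Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:optimality} proves the two deviation bounds. Section~\ref{sec:examples} contains the two examples, which play no part in those proofs. Section~\ref{sec:conclusions} concludes.

\textit{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$. Relations involving time derivatives hold almost everywhere.

\section{Problem formulation}\label{sec:problem}
Let $\X\subset\R^n$ be a compact set containing the origin, and let $\U\subseteq\R^m$. The surrogate model is $\dot x=\hat f(x,u)$, and the actual system is
\begin{equation}\label{eq:actual}
\dot x=\hat f(x,u)+r(x,u),\qquad x(0)=x_0\in\X .
\end{equation}
The cost is $\int_0^\infty l(x,u)\,\dd t$, and $\hat f$, $r$, $l$ are continuous.

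\begin{assumption}\label{as:cost}
There are $\alpha_1,\alpha_2>0$ with $l(x,u)\ge\alpha_1\|x\|^2+\alpha_2\|u\|^2$ on $\X\times\U$.
\end{assumption}

\begin{assumption}\label{as:value}
The nominal value function $V_0^*\in\mathcal{C}^1(\X)$ is nonnegative, vanishes at the origin, and satisfies
\begin{equation}\label{eq:hjb}
\min_{u\in\U}\bigl\{\nabla V_0^*(x)^\top\hat f(x,u)+l(x,u)\bigr\}=0 .
\end{equation}
The nominal optimal controller $u_0^*(x)$ attains the minimum.
\end{assumption}

\begin{assumption}\label{as:error}
There are $c_1,c_2\ge0$ with $\|r(x,u)\|\le c_1\|x\|+c_2\|u\|$ on $\X\times\U$.
\end{assumption}

These conditions are implied by Assumptions 2.1, 2.3, and 2.5 of \cite{Lin}, which also require $\mathcal{C}^2$ data, $\mathcal{C}^2$ value functions, and unique minimizers.

Fix $x_0$. A \emph{trajectory} $\xi=(x,u,w)$ consists of a locally absolutely continuous $x:[0,\infty)\to\X$, a measurable $\U$-valued input $u$, and a measurable error signal $w$, such that
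\begin{equation}\label{eq:traj}
\dot x=\hat f(x,u)+w,\qquad x(0)=x_0,\qquad \|w\|\le c_1\|x\|+c_2\|u\| .
\end{equation}
Its cost and its \emph{gradient energy} are
\[
J(\xi)=\int_0^\infty l(x,u)\,\dd t,\qquad E(\xi)=\int_0^\infty\|\nabla V_0^*(x)\|^2\,\dd t .
\]
We call $\xi$ a \emph{closed-loop} trajectory if $u=u_0^*(x)$. As in \cite{Lin}, the solutions under discussion are assumed to remain in $\X$. In particular, applying $u_0^*$ to \eqref{eq:actual} produces a closed-loop trajectory, with $w=r(x,u)$. Its cost is denoted by $V(x_0)$.

A \emph{worst-case} trajectory $\xi_+$ maximizes $J$ among closed-loop trajectories, and a \emph{best-case} trajectory $\xi_-$ minimizes it. Put $C_{12}=\max\{c_1\sqrt{2/\alpha_1},\,c_2\sqrt{2/\alpha_2}\}$ and define the nondecreasing function
\begin{equation}\label{eq:Delta}
\Delta(E)=\frac12C_{12}^2E+\frac{C_{12}}{2}\sqrt{E}\,\sqrt{C_{12}^2E+4V_0^*(x_0)},\qquad \Delta(\infty)=\infty .
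\end{equation}
The bound of \cite[Theorem~4.1]{Lin}, whose statement presupposes a worst-case trajectory, is
\[
\Delta V_{\max}=\Delta(E(\xi_+)).
\]

\section{Robustness of optimality}\label{sec:optimality}
Assumption~\ref{as:cost} is used in two ways. First, every trajectory satisfies
\begin{equation}\label{eq:w}
\|w\|^2\le2c_1^2\|x\|^2+2c_2^2\|u\|^2\le C_{12}^2\,l(x,u).
\end{equation}
Second, a finite cost makes $\|x\|^2$ integrable, so that
\begin{equation}\label{eq:tail}
J(\xi)<\infty\quad\Longrightarrow\quad x(T_k)\to0\ \text{ for some sequence }T_k\to\infty .
\end{equation}
The second observation takes the place of a stability theorem.

\subsection{Deviation of performance}
We estimate the cost of an arbitrary closed-loop trajectory, so the form of the extremal errors never enters.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:error} hold. Every closed-loop trajectory $\xi$ satisfies
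\begin{equation}\label{eq:main}
|J(\xi)-V_0^*(x_0)|\le\Delta(E(\xi)).
\end{equation}
Consequently, for any worst-case trajectory $\xi_+$ and any best-case trajectory $\xi_-$, respectively,
\begin{align}
V(x_0)-V_0^*(x_0)&\le\Delta(E(\xi_+))=\Delta V_{\max},\label{eq:upper}\\
V_0^*(x_0)-V(x_0)&\le\Delta(E(\xi_-)).\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
We may assume $E(\xi)<\infty$. Along $\xi$, define the scalar functions
\[
a=\sqrt{l(x,u)},\qquad b=\frac{\nabla V_0^*(x)^\top w}{2a},
\]
with $b=0$ where $a=0$ (there $w=0$). By \eqref{eq:w}, $\|b\|_2\le\frac12C_{12}\sqrt{E(\xi)}$. The HJB equation \eqref{eq:hjb} gives
$-\frac{\dd}{\dd t}V_0^*(x)=a^2-2ab=(a-b)^2-b^2$, and hence
\[
\int_0^T(a-b)^2\,\dd t=V_0^*(x_0)-V_0^*(x(T))+\int_0^Tb^2\,\dd t .
\]
Since $V_0^*\ge0$, we get $a-b\in L^2$, and so $J(\xi)=\|a\|_2^2<\infty$. Letting $T=T_k\to\infty$ as in \eqref{eq:tail} yields $\|a-b\|_2^2=V_0^*(x_0)+\|b\|_2^2$. Now expand $J(\xi)=\|(a-b)+b\|_2^2$ and apply the Cauchy--Schwarz inequality:
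\[
|J(\xi)-V_0^*(x_0)|=\bigl|2\|b\|_2^2+2\langle a-b,b\rangle\bigr|
\le2\|b\|_2^2+2\|b\|_2\sqrt{V_0^*(x_0)+\|b\|_2^2}\le\Delta(E(\xi)).
\]
This proves \eqref{eq:main}. The bounds \eqref{eq:upper} and \eqref{eq:lower} follow from $V(x_0)\le J(\xi_+)$ and $V(x_0)\ge J(\xi_-)$.
\end{proof}

The next two remarks relate the theorem to the formulas of \cite{Lin}. Neither is needed for its proof.

\begin{remark}[The HJI description of the worst case]\label{rem:hji}
In \cite{Lin} the worst-case error is introduced as a maximizer of the cost and is then written as $r_0^*=\rho\,\nabla U/\|\nabla U\|$. Here $\rho=c_1\|x\|+c_2\|u_0^*\|$, and $U$ (denoted there by $V_r^*$) is a classical solution of
\begin{equation}\label{eq:hji}
\nabla U^\top\hat f(x,u_0^*)+l(x,u_0^*)+\rho\|\nabla U\|=0 .
\end{equation}
The bound \eqref{eq:upper} also applies if this formula is taken as the definition. Indeed, \eqref{eq:hji} gives $\frac{\dd}{\dd t}U\le-l$ on every closed-loop trajectory, with equality when $w=r_0^*$. As $U$ is bounded on $\X$, the cost is finite. Then \eqref{eq:tail} gives $J\le U(x_0)-U(0)$, again with equality when $w=r_0^*$. Thus a trajectory driven by $r_0^*$ is a worst-case trajectory.
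\end{remark}

\begin{remark}[One bound for both signs]\label{rem:sup}
Let $\bar E$ be the supremum of $E$ over closed-loop trajectories, the quantity proposed for computation in \cite[Section~6.1]{Lin}. Applying \eqref{eq:main} to the actual trajectory gives
\[
|V(x_0)-V_0^*(x_0)|\le\Delta(\bar E),
\]
whether or not extremal trajectories exist. As observed in \cite[Proposition~4.2]{Lin}, the energies are bounded if $\|\nabla V_0^*(x)\|\le L\|x\|$ and the robust stability criterion
\begin{equation}\label{eq:criterion}
\mu:=\alpha_1-c_1L-\frac{c_2^2L^2}{4\alpha_2}>0
\end{equation}
holds. In that case $\frac{\dd}{\dd t}V_0^*\le-l+L\|x\|(c_1\|x\|+c_2\|u\|)\le-\mu\|x\|^2$, so $\bar E\le L^2V_0^*(x_0)/\mu$.
\end{remark}

\subsection{Deviation of controller}
Comparing the controllers requires more structure.

\begin{assumption}\label{as:affine}
We have $\hat f(x,u)=f_0(x)+g_0(x)u$ and $l(x,u)=q(x)+\frac12u^\top Ru$ with $R\succ0$. Moreover, either $u_0^*$ is the unconstrained minimizer $-R^{-1}g_0^\top\nabla V_0^*$, as in \cite{Lin}, or $\U$ is convex.
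\end{assumption}

The proof below integrates the nominal Hamiltonian along the actual optimal trajectory. This is the classical verification identity, whose discrete counterpart is the performance difference lemma \cite{KL}.

\begin{theorem}\label{thm:controller}
Let Assumptions~\ref{as:cost}--\ref{as:error} and \ref{as:affine} hold, and let a worst-case trajectory be given. Let $u^*$ be an optimal controller for \eqref{eq:actual}, with trajectory $\xi^*$. Then, along $\xi^*$,
\begin{equation}\label{eq:controller}
\int_0^\infty(u_0^*-u^*)^\top R(u_0^*-u^*)\,\dd t
\le2\Delta V_{\max}+2C_{12}\sqrt{\bigl(V_0^*(x_0)+\Delta V_{\max}\bigr)E(\xi^*)},
\end{equation}
where the right-hand side is read as $\infty$ if $\Delta V_{\max}$ or $E(\xi^*)$ is infinite.
\end{theorem}

\begin{proof}
Assume that both quantities are finite. Optimality and \eqref{eq:upper} give
\begin{equation}\label{eq:Jstar}
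J(\xi^*)\le V(x_0)\le V_0^*(x_0)+\Delta V_{\max}.
\end{equation}
The expression minimized in \eqref{eq:hjb} is quadratic in $u$, has Hessian $R$, and vanishes at $u_0^*$. By Assumption~\ref{as:affine}, its derivative at $u_0^*$ in the direction $u^*-u_0^*$ is nonnegative. Hence, along $\xi^*$,
\[
\tfrac12(u_0^*-u^*)^\top R(u_0^*-u^*)\le l+(\nabla V_0^*)^\top\hat f
=l+\frac{\dd}{\dd t}V_0^*-(\nabla V_0^*)^\top w .
\]
Integrate up to the times $T_k$ of \eqref{eq:tail} and let $k\to\infty$. By \eqref{eq:w} and the Cauchy--Schwarz inequality, the integral of the left-hand side is at most
$J(\xi^*)-V_0^*(x_0)+C_{12}\sqrt{J(\xi^*)E(\xi^*)}$. Inserting \eqref{eq:Jstar} gives \eqref{eq:controller}.
\end{proof}

\section{Illustrative examples}\label{sec:examples}
\subsection{Equality in a scalar LQR problem}
Take $\X=[-1,1]$, $\U=\R$, $\hat f=u$, and $l=x^2+u^2$, so that $\alpha_1=\alpha_2=1$, $V_0^*=x^2$, and $u_0^*=-x$. Let $c_1=c_2=c\in(0,\frac12)$ and $r=c(x-u)$. Every closed-loop trajectory satisfies $|x(t)|\le e^{-(1-2c)t}|x_0|$. The actual trajectory attains equality, so it is a worst-case trajectory. Here $C_{12}=\sqrt2\,c$, and
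\[
V(x_0)=\frac{x_0^2}{1-2c},\qquad E(\xi_+)=\frac{2x_0^2}{1-2c},\qquad
\Delta V_{\max}=\frac{2c\,x_0^2}{1-2c}=V(x_0)-V_0^*(x_0).
\]
Thus \eqref{eq:upper} is attained.

\subsection{The worst-case energy does not bound a decrease in cost}
Theorem~4.1 of \cite{Lin} is printed as $|V-V_0^*|\le\Delta V_{\max}$. Its proof treats a decrease in cost by differentiating along the best-case trajectory, which produces $E(\xi_-)$ rather than $E(\xi_+)$. The following example shows that the two energies cannot be interchanged. Its running cost is low near a spiral and high elsewhere. The actual error keeps the state on the spiral, whereas the worst-case error sweeps it across.

\begin{proposition}\label{prop:counter}
There is a planar problem with smooth data satisfying Assumptions~\ref{as:cost}--\ref{as:error}, and an initial state $x_0$, such that
\[
V_0^*(x_0)-V(x_0)>\Delta V_{\max}.
\]
In this problem the nominal and actual optimal value functions are smooth, the minimizing inputs are unique, \eqref{eq:hji} has a smooth solution, and \eqref{eq:criterion} holds with $L=\max_\X\|\nabla^2V_0^*\|$.
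\end{proposition}

\begin{proof}
\textit{Construction.} Let $\X$ be the closed unit disc, $\U=\R$, $x_0=(1,0)$, and $\varepsilon=10^{-3}$. Write $v=\frac12\|x\|^2$ and $x^\perp=(-x_2,x_1)$. With $\theta$ the polar angle and $N$ a large parameter, put $\phi=\theta+N(v-\frac12)$ modulo $2\pi$. Fix a smooth function $\chi=\chi(v)$ with values in $[0,\frac{1-\varepsilon}{2}]$, equal to $0$ for $v\le\frac18$ and to $\frac{1-\varepsilon}{2}$ for $v\ge\frac14$. Define
\begin{equation}\label{eq:Ukappa}
U=(1+\varepsilon)v-\frac{\chi\sin\phi}{N},\qquad
\kappa=\frac{\|\nabla U\|/\|x\|-\chi\cos\phi}{\varepsilon-N^{-1}\chi'\sin\phi}.
\end{equation}
For $v\le\frac18$, including the origin, these mean $U=(1+\varepsilon)v$ and $\kappa=(1+\varepsilon)/\varepsilon$. Since $\nabla\phi=Nx+x^\perp/\|x\|^2$, we have, uniformly on $\X$ as $N\to\infty$,
\[
\nabla U=(1+\varepsilon-\chi\cos\phi)\,x+O(\|x\|/N),\qquad
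\kappa=\frac{1+\varepsilon-2\chi\cos\phi}{\varepsilon}+O(1/N).
\]
The coefficient of $x$ in the first formula exceeds $\frac12$. The leading term of $\kappa$ is at least $2$, with equality where $\phi=0$ and $v\ge\frac14$. We can therefore fix $N$ so large that $\kappa$ is smooth and
\begin{equation}\label{eq:three}
\kappa\ge\tfrac32,\qquad
x^\top\nabla U\ge\tfrac12\|x\|\|\nabla U\|,\qquad
\kappa\le3\ \text{ on }\{\phi=0,\ v\ge\tfrac14\}.
\end{equation}
Now set
\[
\hat f=-\kappa x+N(1+\kappa)\|x\|^2x^\perp,\qquad l=\kappa\|x\|^2+u^2,\qquad r=-x,
\]
with $\alpha_1=\frac32$ and $\alpha_2=c_1=c_2=1$. Then $C_{12}=\sqrt2$.

\textit{The hypotheses.} The input does not enter the dynamics, so $u_0^*=u^*=0$ are the unique minimizers. Along the nominal flow,
\begin{equation}\label{eq:flow}
\dot v=-\kappa\|x\|^2,\qquad \dot\phi=N\|x\|^2 .
\end{equation}
Hence $V_0^*=v$, $L=1$, and \eqref{eq:criterion} holds with $\mu=\frac14$. For $u=0$ and any admissible error we have $\dot v\le-v$, so the disc is invariant and the state tends to the origin. By \eqref{eq:flow} and \eqref{eq:Ukappa},
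\[
\nabla U^\top\hat f+l(x,0)
=-\|x\|^2\bigl[\kappa\,(\varepsilon-N^{-1}\chi'\sin\phi)+\chi\cos\phi\bigr]
=-\|x\|\|\nabla U\| ,
\]
so $U$ solves \eqref{eq:hji}.

The actual optimal value function is $V$. On $\{v\le\frac18\}$, where $\kappa$ is constant, it equals $\kappa v/(1+\kappa)$. The actual flow satisfies $\dot v\le-5v$, so its time-one map sends $\X$ into $\{v<\frac18\}$. The identity $V(x(0))=\int_0^1l\,\dd t+V(x(1))$ then shows that $V$ is smooth.

\textit{The worst-case trajectory.} By Remark~\ref{rem:hji}, the error $w=\|x\|\nabla U/\|\nabla U\|$ generates a worst-case trajectory $\xi_+$, and this is the trajectory used in \cite{Lin}. Along it, \eqref{eq:three} gives
\[
\frac{\dd}{\dd t}(U-v)=-x^\top w\le-\tfrac12\|x\|^2 .
\]
Since $\phi(x_0)=0$, integration yields $E(\xi_+)=\int_0^\infty\|x\|^2\,\dd t\le2(U-v)(x_0)=\varepsilon$. With $V_0^*(x_0)=\frac12$, formula \eqref{eq:Delta} gives
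\[
\Delta V_{\max}\le\varepsilon+\sqrt{\varepsilon(1+\varepsilon)}<0.033 .
\]

\textit{The actual trajectory.} Adding $r=-x$ changes \eqref{eq:flow} to $\dot v=-(1+\kappa)\|x\|^2$ and $\dot\phi=0$. The state therefore stays on the spiral $\phi=0$. Using $v$ as the variable of integration and applying \eqref{eq:three} on $\frac14\le v\le\frac12$, we obtain
\[
V_0^*(x_0)-V(x_0)=\int_0^\infty\|x\|^2\,\dd t=\int_0^{1/2}\frac{\dd v}{1+\kappa}\ge\frac1{16}>\Delta V_{\max}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Under Assumptions~\ref{as:cost}--\ref{as:error}, the extra-cost bound of \cite{Lin} follows from the nominal HJB equation, one completed square, and the Cauchy--Schwarz inequality. The resulting estimate is two-sided on each closed-loop trajectory. A bound for both signs that is uniform over the admissible errors is obtained from the supremum of the gradient energy, and the energy of the most costly trajectory cannot in general replace it. The controller bound uses only the extra-cost estimate and is unaffected by this correction.

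\end{document}
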